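# EXACT STEPSIZE CONDITIONS FOR MONOTONE STOCHASTIC APPROXIMATION WITH LONG MEMORY AND HEAVY TAILS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Stochastic approximation is studied for monotone drifts that have linear growth and at least one equilibrium. The noise may have long memory and infinite variance, and may depend on the state if it preserves monotonicity. Under a summability condition on the influence of its independent innovations, the iterates are almost surely bounded and asymptotically follow the limiting o.d.e. uniformly over an infinite horizon. For fractional noise of Hurst parameter $\nu$ together with $\alpha$-stable noise, $1<\alpha<2$, and non-increasing, non-summable stepsizes, this holds for all such drifts if and only if $\sum a(n)^2n^{2\nu-1}$ and $\sum a(n)^\alpha$ are finite. In contrast with the classical theory, a Liapunov function cannot replace monotonicity. For $a(n)=(n+1)^{-\kappa}$ and fractional noise with $\nu>\frac12$, the critical exponent for stability rises from $\nu$ to $1/(2-\nu)$ over Lipschitz drifts with a quadratic Liapunov function.

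**Key words:** stochastic approximation, long range dependence, heavy tails, monotone operators, stability of iterates, almost sure convergence

## 1 Introduction

This paper concerns the recursion in $\mathbb R^d$

$$x_{n+1}=\Pi\big(x_n+a(n)[h_n+e_{n+1}(x_n)+w_{n+1}]\big),\qquad h_n\in H(x_n),\tag{1}$$

with $x_n,e_n,w_n$ adapted to a filtration $\{\mathcal F_n\}$. Write $\psi(u):=\min(\|u\|,\|u\|^2)$. The standing assumptions are these.

- $\Pi$ is the projection onto a closed convex set $K\ni x_0$, possibly all of $\mathbb R^d$. Its normal cone is $N_K$.
- $-H$ is a maximal monotone operator defined on all of $\mathbb R^d$, with $\|v\|\le C(1+\|x\|)$ for $v\in H(x)$. Any Lipschitz $h$ with $\langle h(x)-h(y),x-y\rangle\le0$ qualifies. We call such a drift *monotone*.
- The $e_n$ are random continuous vector fields such that $-(H+e_n)$ is monotone. This is automatic if the noise is *additive*, i.e., does not depend on $x$. We put $\|e\|_*:=\sup_x\|e(x)\|/(1+\|x\|)$.
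- The variables $\tilde w_{n+1}:=a(n)w_{n+1}/(1+\|x_n\|)$ satisfy
$$E[\tilde w_{n+1}|\mathcal F_n]=0,\qquad\sum_nE[\psi(\tilde w_{n+1})]<\infty.\tag{2}$$
- The stepsizes are deterministic and positive, with
$$\sum_na(n)=\infty,\qquad\sum_na(n)^2(1+\|e_{n+1}\|_*^2)<\infty\ \text{ a.s.}\tag{3}$$

The associated o.d.e., in general a differential inclusion, is

$$\dot x(t)\in H(x(t))-N_K(x(t)).\tag{4}$$

We suppose that it has an equilibrium $x^*$, which need be neither unique nor attracting. Let $t(n):=\sum_{i<n}a(i)$, and let $x^m(\cdot)$ solve (4) with $x^m(t(m))=x_m$.

The memory is carried by $\{e_n\}$, on which we impose the following condition.

**(I)** $E\|e_n\|_*<\infty$, $E[e_n(x)]=0$ for all $x$, and $\{e_n\}$ can be realized in law as a function of countably many independent random elements $\varepsilon_j$. If $\{e_n^j\}$ is obtained on replacing $\varepsilon_j$ by an independent copy, then

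$$\sum_jE[\psi(Z_j)]<\infty,\qquad\text{where } Z_j:=\sum_na(n)\|e_{n+1}-e^j_{n+1}\|_*.$$

Thus $Z_j$ is the total input that the $j$th innovation ever contributes to the recursion. No stationarity, mixing or finite variance is required. The main result is:

**Theorem 1** Under (I), almost surely $\sup_n\|x_n\|<\infty$ and

$$\Delta_m:=\sup_{n\ge m}\|x_n-x^m(t(n))\|\to0\quad\text{as }m\to\infty.\tag{5}$$

The averages $t(n)^{-1}\sum_{i<n}a(i)x_i$ converge a.s. to an equilibrium. If every trajectory of (4) converges, then $x_n$ converges a.s. to an equilibrium.

Anantharam and Borkar [1], motivated by network traffic, introduced the noise model

$$e_{n+1}=R(n)B_{n+1},\qquad w_{n+1}=M_{n+1}+D(n)S_{n+1}.\tag{6}$$

Here $B_n$ are the unit increments of a fractional Brownian motion of Hurst parameter $\nu\in(0,1)$. The $S_n$ are those of a symmetric $\alpha$-stable process, $1<\alpha<2$, with $S_{n+1}$ independent of $\mathcal F_n$. The matrices $R(n)$ are bounded and deterministic, the $D(n)$ are bounded and adapted, and the $M_n$ are martingale differences with $E[\|M_{n+1}\|^2|\mathcal F_n]\le C(1+\|x_n\|^2)$. For this model we obtain the exact replacement of the Robbins–Monro condition $\sum a(n)^2<\infty$.

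**Theorem 2** Let $a(n)>0$ be non-increasing with $\sum a(n)=\infty$. The following are equivalent.

(a) $\sum_na(n)^2(n+1)^{2\nu-1}<\infty$ and $\sum_na(n)^\alpha<\infty$.

(b) The conclusions of Theorem 1 hold for all $K,H$ as above and all noises (6).

(c) The iterates are a.s. bounded for all such $K,H$ and noises.

If $\nu\ge\frac12$ and only $D(n)\equiv0$ is allowed, the same is true with the second series omitted.

The condition is exact for the class; a particular drift may need less. The three families of algorithms discussed in [1] are covered as follows.

1. *Gradient schemes*: If $H=-\partial F$ with $F$ convex, then $x_n$ converges to a minimizer of $F$ on $K$. The function may be nonsmooth and its set of minimizers unbounded.
2. *Saddle point seekers*: For descent–ascent on a convex–concave function, the averages converge to a saddle point. This includes the bilinear case, where (4) may oscillate forever.
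3. *Fixed point seekers*: If $K=\mathbb R^d$ and $H(x)=T(x)-x$ with $T$ nonexpansive in the Euclidean norm, then $x_n$ converges to a fixed point.

For martingale noise, stability follows from the Robbins–Siegmund theorem [14], which needs only a Liapunov function such as $\|x-x^*\|^2$. Under long memory this is no longer enough. Take $K=\mathbb R^d$, a Lipschitz drift, $w_n=0$, $\nu>\frac12$ and $a(n)=(n+1)^{-\kappa}$ with $\frac12<\kappa\le1$. Theorems 2–4 give the critical exponents below. For $\kappa$ above an entry, every scheme of that class is a.s. bounded. For $\kappa$ below it, some scheme is not.

| additive noise | convex gradient | monotone | quadratic Liapunov function only |
|---|---|---|---|
| $R(n)B_{n+1}$ | $\nu$ | $\nu$ | $1/(2-\nu)$ |
| sums of $k$ consecutive terms are $O(k^\nu)$ in $L^2$ | $\nu$ | $1/(2-\nu)$ | $1/(2-\nu)$ |

In [1] the equilibrium is unique and asymptotically stable, and a moment bound on the iterates is assumed or deduced from exponential stability of a scaled o.d.e. In return, every $\kappa\in(\frac12,1]$ and non-monotone drifts are allowed. With the stable term present, the convergence there is in mean. Chandak et al. [6] give finite time bounds for strongly monotone Lipschitz drifts. Tadić [18] treats non-isolated minima under a Łojasiewicz inequality, on the event that the iterates are bounded. Monotone schemes with i.i.d. data are analyzed in [3], and convex optimization on compact sets with mixing data in [7]. The role of $\sum a(n)^p<\infty$ for martingale noise with $p$ moments is known; see [12]. What is new here is the treatment of long memory when no restoring force is available.

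A sequence with property (5) is known as an almost-orbit [13]. Condition (I) is modeled on the physical dependence measure of Wu [19]. The idea of bounding the effect of one resampled input through nonexpansiveness comes from work on algorithmic stability [8].

Section 2 sets up two auxiliary recursions. Section 3 proves a maximal inequality for their difference, which takes the place of the supermartingale argument. Section 4 proves Theorems 1 and 2. Sections 5 and 6 supply the rest of the table, and section 7 treats other noise models. Standard facts about monotone operators are stated in the appendix. The positive constants $C,c$ may change from line to line, and $\|\cdot\|_2$ is the $L^2$ norm.

## 2 Preliminaries

For a continuous field $e$ with $-(H+e)$ monotone, let

$$J_n^e:=\big(I-a(n)(H+e-N_K)\big)^{-1}.$$

This is a nonexpansive map of $\mathbb R^d$ into $K$. For two such fields, the definition gives

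$$J_n^e(x)=J_n^{e'}\big(x+a(n)(e-e')(J_n^e(x))\big).\tag{7}$$

In particular $J_n^e(x)$ is continuous in $e$ for locally uniform convergence.

Fix $m$ and a deterministic $z\in K$. Define, for $n\ge m$,

$$y_m=z_m=z,\qquad y_{n+1}=J_n^{e_{n+1}}(y_n),\qquad z_{n+1}=J_n^0(z_n).$$

Then $y_n$ is adapted, $z_n$ is deterministic, and $\|z_n-x^*\|\le\|z-x^*\|$. By (7), $z_{n+1}=J_n^{e_{n+1}}(z_n-a(n)e_{n+1}(z_{n+1}))$. Hence

$$\|y_{n+1}-z_{n+1}\|\le\|y_n-z_n+a(n)e_{n+1}(z_{n+1})\|.\tag{8}$$

The noise in (8) is evaluated at a deterministic point.

**Lemma 1** If $z(\cdot)$ solves (4) with $z(t(m))=z$, then
$$\sup_{n\ge m}\|z_n-z(t(n))\|^2\le C\sum_{n\ge m}a(n)^2,$$
where $C$ depends on $z$ but not on $m$.

**Proof** Both paths stay within $\|z-x^*\|$ of $x^*$. Let $b$ bound $H$ on this ball. Let $\bar z$ be the linear interpolation of the points $(t(n),z_n)$. Both $z(\cdot)$ and $\bar z$ have speed at most $b$, the latter because $z_{n+1}=\Pi(z_n+a(n)v)$ for some $v\in H(z_{n+1})$. On $(t(n),t(n+1))$ we have $\dot{\bar z}\in(H-N_K)(z_{n+1})$, so monotonicity gives
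$$\tfrac12\tfrac d{dt}\|\bar z-z\|^2\le\langle\dot{\bar z}-\dot z,\bar z-z_{n+1}\rangle\le2b^2a(n).$$
Integrate. □

The next inequality is deterministic.

**Lemma 2** Let $d_m=0$ and $\|d_{n+1}\|\le\|d_n+\xi_n\|$ for $n\ge m$. Put $d_n^*:=\max_{m\le i\le n}\|d_i\|$. For $1\le r\le2$,
$$I\{d_N^*>r\}\le\sum_{n=m}^{N-1}\big(2I\{d_n^*\le r\}\langle d_n,\xi_n\rangle+8\psi(\xi_n)\big).$$

**Proof** If $\|d_n\|\le r$, then
$$\min(\|d_{n+1}\|^2,r^2)\le\|d_n\|^2+2\langle d_n,\xi_n\rangle+8\psi(\xi_n).$$
For $\|\xi_n\|\le1$ expand the square. Otherwise use $r^2+2r\|\xi_n\|\le8\|\xi_n\|$. Now sum until time $N$ or the first exit from the ball of radius $r$, whichever comes first. □

**Lemma 3** (i) As $m\to\infty$, $\sup_N|\sum_{n=m}^N\langle v_n,\tilde w_{n+1}\rangle|\to0$ in probability, uniformly over adapted $\{v_n\}$ bounded by a given constant.

(ii) For adapted $\{v_n\}$, the series $\sum\langle v_n,\tilde w_{n+1}\rangle$ converges a.s. on $\{\sup\|v_n\|<\infty\}$. Also $\sum\|\tilde w_n\|^2<\infty$ a.s.

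**Proof** Apply Lemma 2 with $r=1$ to the partial sums of $\xi_n=\langle v_n,\tilde w_{n+1}\rangle/\rho$ and take expectations. By (2), the supremum exceeds $\rho$ with probability at most $C\sum_{n\ge m}E[\psi(\tilde w_{n+1})]$, where $C$ depends only on $\rho$ and the bound on $v_n$. This proves (i). For (ii), apply (i) to $v_nI\{\|v_n\|\le b\}$ and let $b\to\infty$. The last claim holds because $\sum\psi(\tilde w_n)<\infty$ a.s. □

## 3 Moment estimates

Index the innovations by $j\ge1$. A superscript $j$ indicates that $\varepsilon_j$ has been resampled. Only the law of $\{e_n\}$ matters in this section.

**Lemma 4** Let $\xi_n,\Phi_n$ be finitely many functions of the innovations, with $\xi_n$ integrable of mean zero and $\Phi_n$ bounded. Suppose that for all $j,n$,
$$\sum_i\|\xi_i-\xi_i^j\|\le Y_j,\qquad\|\Phi_n-\Phi_n^j\|\le L\min(1,Y_j).$$
Then $\sum_nE\langle\Phi_n,\xi_n\rangle\le2L\sum_jE[\psi(Y_j)]$.

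**Proof** Let $\mathcal G_j:=\sigma(\varepsilon_1,\dots,\varepsilon_j)$ and
$$P_jX:=E[X|\mathcal G_j]-E[X|\mathcal G_{j-1}]=E[X-X^j|\mathcal G_j].$$
Martingale convergence in $L^1$ gives $E\langle\Phi_n,\xi_n\rangle=\sum_jE\langle P_j\Phi_n,P_j\xi_n\rangle$. With $\bar Y_j:=E[Y_j|\mathcal G_j]$,
$$\|P_j\Phi_n\|\le L\min(1,\bar Y_j),\qquad\sum_n\|P_j\xi_n\|\le\bar Y_j.$$
So the sum in question is at most $L\sum_jE[\psi(\bar Y_j)]$. The function equal to $u^2$ on $[0,1]$ and to $2u-1$ beyond is convex and lies between $\psi$ and $2\psi$. Jensen's inequality finishes the proof. □

Let $T$ be the projection onto the unit ball, so that $\psi(\xi)=\langle T\xi,\xi\rangle$. For additive noise, the choice $\xi_n=a(n)e_{n+1}$, $\Phi_n=T\xi_n$ shows that (I) already implies $\sum a(n)^2\|e_{n+1}\|^2<\infty$ a.s.

The indicators in Lemma 2 can be changed by an arbitrarily small perturbation, so Lemma 4 does not apply to them. Averaging over the exit radius makes them Lipschitz functions of the path.

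**Lemma 5** Let $0<\rho\le1$, $\beta:=3+\|x^*\|+\|z-x^*\|$, and let $Z_{j,m}$ be the part of the sum $Z_j$ with $n\ge m$. Then
$$P\Big(\sup_{n\ge m}\|y_n-z_n\|>2\rho\Big)\le48\sum_jE[\psi(\beta Z_{j,m}/\rho)].$$
Consequently, for every $z\in K$,

$$\sup_{n\ge m}\|y_n-z_n\|\to0\quad\text{in probability as }m\to\infty.\tag{9}$$

**Proof** Put $d_n:=(y_n-z_n)/\rho$, $\xi_n:=a(n)e_{n+1}(z_{n+1})/\rho$ and $Y_j:=\beta Z_{j,m}/\rho$. Then $E[\xi_n]=0$ and $\sum_n\|\xi_n-\xi_n^j\|\le Y_j$. By (8), Lemma 2 applies. Integrating it over $r\in[1,2]$ gives
$$I\{d_N^*>2\}\le\sum_{n=m}^{N-1}\langle\Phi_n,\xi_n\rangle,\qquad\Phi_n:=2\chi(d_n^*)d_n+8T\xi_n,$$
where $\chi(u):=\min(1,(2-u)^+)$. Note that $\|\Phi_n\|\le12$.

We claim that resampling $\varepsilon_j$ changes $\chi(d_n^*)d_n$ by at most $3Y_j$. This is trivial if the running maximum is at least 2 for both copies. By symmetry, suppose then that $d_n^*<2$. For $m\le i<n$ we have $1+\|y_{i+1}\|\le\beta$, so (7) gives
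$$\|y_{i+1}-y_{i+1}^j\|\le\|y_i-y_i^j\|+\beta a(i)\|e_{i+1}-e_{i+1}^j\|_*.$$
Hence $\max_{i\le n}\|d_i-d_i^j\|\le Y_j$. The claim follows because $\chi$ is 1-Lipschitz, $0\le\chi\le1$ and $\|d_n\|<2$.

Thus $\|\Phi_n-\Phi_n^j\|\le\min(24,14Y_j)$. Apply Lemma 4 with $L=24$ and let $N\to\infty$. Finally $Z_{j,m}\downarrow0$ a.s., so (9) follows from (I) by dominated convergence. □

## 4 Main results

**Proof of Theorem 1:** Condition (I) will be used only through (9).

Let $g:=h_n+e_{n+1}(x_n)$. There is $g'\in(H+e_{n+1})(y_{n+1})$ with $y_{n+1}=\Pi(y_n+a(n)g')$. Put $X_n:=x_n-y_n$. Monotonicity at the points $x_n,y_{n+1}$ gives
$$\langle X_n,g-g'\rangle\le\langle y_{n+1}-y_n,g-g'\rangle\le a(n)\|g'\|\|g-g'\|.$$
Also $\|X_{n+1}\|\le\|X_n+a(n)(g-g'+w_{n+1})\|$. Squaring and using the growth bounds,

$$\|X_{n+1}\|^2\le\|X_n\|^2+2(1+\|x_n\|)\langle X_n,\tilde w_{n+1}\rangle+(1+\|x_n\|+\|y_{n+1}\|)^2q_n,\tag{10}$$

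where $q_n:=C\big(a(n)^2(1+\|e_{n+1}\|_*^2)+\|\tilde w_{n+1}\|^2\big)$. The $q_n$ do not depend on $m$ or $z$, and $\sum q_n<\infty$ a.s.

*Boundedness.* By concavity, the increment of $\log(1+\|X_n\|^2)$ is at most the sum of the last two terms of (10), divided by $1+\|X_n\|^2$. On $\{\sup\|y_n\|<\infty\}$, the resulting coefficients of $\tilde w_{n+1}$ and $q_n$ are bounded. By Lemma 3(ii), $X_n$, and hence $x_n$, is a.s. bounded on this event. By (9), the probability of the event tends to one as $m\to\infty$. So $\sup\|x_n\|<\infty$ a.s.

*Proof of (5).* Fix $b,\rho>0$ and a finite $\rho$-net of $\{x\in K:\|x\|\le b\}$. Let $z$ be a point of the net. On the event
$$\{\sup_n\|x_n\|\le b\}\cap\{\sup_{n\ge m}\|y_n-z_n\|\le\rho\},$$
the coefficients of $\tilde w_{n+1}$ and $q_n$ in (10) are bounded by a constant independent of $m$. Truncate the former at this constant, sum (10), and use Lemma 3(i). Combine the result with (9) and Lemma 1. On $\{\sup\|x_n\|\le b\}$, outside an event whose probability tends to zero as $m\to\infty$, we obtain
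$$\|x_n-y_n\|\le\|x_m-z\|+\rho,\qquad\|y_n-z_n\|\le\rho,\qquad\|z_n-z(t(n))\|\le\rho$$
for all $n\ge m$ and all $z$ in the net. Choose $z$ within $\rho$ of $x_m$. Since the flow of (4) is nonexpansive, $\Delta_m\le5\rho$. As $b$ and $\rho$ are arbitrary, $\Delta_m\to0$ in probability. Nonexpansiveness also gives $\Delta_{m'}\le2\Delta_m$ for $m'\ge m$, so the convergence is almost sure.

*Convergence.* The time averages of $x^m(\cdot)$ converge to an equilibrium $p_m$. As $x^m(\cdot)$ is Lipschitz and $\sum a(n)^2<\infty$, every limit point of the averaged iterates lies within $\Delta_m$ of $p_m$. Let $m\to\infty$, and recall that the equilibria form a closed set. If the trajectories themselves converge, the same argument applies to $x_n$. □

**Proof of Theorem 2:** Assume (a). Then $\sum a(n)^2<\infty$, which gives (3). Since $P(\|S_1\|>u)\le Cu^{-\alpha}$, we have $E[\psi(aS_1)]\le Ca^\alpha$. As $\psi(u+v)\le4\psi(u)+4\psi(v)$, it follows that $E[\psi(\tilde w_{n+1})]\le C(a(n)^2+a(n)^\alpha)$. This gives (2).

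To check (I), use the representation [10]
$$B_n=c_\nu\int\big((n-s)_+^{\nu-1/2}-(n-1-s)_+^{\nu-1/2}\big)\,dW(s),$$
and let $\varepsilon_j$ consist of the increments of the Brownian motion $W$ on $[j-1,j]$, $j\in\mathbb Z$. Then $\|B_n-B_n^j\|_2=\vartheta(n-j)$, where $\vartheta(k)=0$ for $k<0$ and $\vartheta(k)\le C(k+1)^{\nu-3/2}$ for $k\ge0$. If $\nu=\frac12$, only $\vartheta(0)$ is nonzero. Thus
$$\|Z_j\|_2\le C\sum_na(n)\vartheta(n+1-j).$$
For $\nu\le\frac12$, $\vartheta$ is summable and $\sum_jE[Z_j^2]\le C\sum a(n)^2$. For $\nu>\frac12$,
$$\begin{aligned}\sum_jE[Z_j^2]&\le C\sum_{n,k}a(n)a(k)(1+|n-k|)^{2\nu-2}\\&\le C\sum_na(n)^2\sum_k\Big(\frac{n+1}{k+1}\Big)^{\nu}(1+|n-k|)^{2\nu-2}\\&\le C\sum_na(n)^2(n+1)^{2\nu-1}.\end{aligned}$$
The second step is the arithmetic–geometric mean inequality. For the third, split the inner sum at $n/2$ and $2n$. So (I) holds and (b) follows. Clearly (b) implies (c).

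For the converse take $K=\mathbb R^d$, $H=0$, $M_n=0$ and $x_0=0$. With $R(n)=0$ and $D(n)=I$, $x_N$ has the law of $(\sum_{n<N}a(n)^\alpha)^{1/\alpha}S_1$. Tightness, which (c) implies, forces $\sum a(n)^\alpha<\infty$. This settles $\nu<\frac12$.

For $\nu\ge\frac12$ take $R(n)=I$ and $D(n)=0$. The covariances $\varrho(k):=E\langle B_1,B_{1+k}\rangle$ are nonnegative and $a(n)$ is non-increasing, so
$$E\|x_N\|^2\ge\sum_{n<N}a(n)^2\sum_{k=0}^n\varrho(k)\ge c\sum_{n<N}a(n)^2(n+1)^{2\nu-1}.$$
Since $x_N$ is Gaussian, tightness forces this to be bounded. These arguments also prove the last assertion of the theorem. □

## 5 Gradient schemes under a variance bound alone

For gradient schemes one can dispense with independent innovations. In this section and the next, $\frac12<\nu<1$, and the noise is additive and satisfies

$$\|e_{m+1}+\dots+e_{m+k}\|_2\le Ck^\nu\quad\text{for all }m,k.\tag{11}$$

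The maximum of the first $k$ partial sums obeys the same bound, with a new constant. Indeed, splitting into dyadic blocks bounds its $L^2$ norm by $C\sum_{2^j\le k}(k2^{-j})^{1/2}2^{j\nu}$.

**Theorem 3** Let $H=-\partial F$ with $F$ convex, and let $a(n)$ be non-increasing. If (11) holds and $\sum_na(n)(n+1)^{\nu-1}<\infty$, then the conclusions of Theorem 1 hold without (I). In particular $x_n$ converges a.s. to a minimizer of $F$ on $K$.

The series condition is necessary for this class, as $F=0$, $K=\mathbb R$, $e_n=n^{\nu-1}$ shows.

The proof uses a discrete form of the Besov space duality that Savaré [16] applied to evolution inequalities. The comparison with earlier iterates is also familiar from [17].

Consider a block of $N$ steps, relabeled $0\le n<N$. Put $\xi_n:=a(n)e_{n+1}$ on the block and $\xi_n:=0$ afterwards. Let $J:=\lceil\log_2N\rceil$ and
$$\sigma(i,k):=\max_{1\le l\le k}\Big\|\sum_{n=i}^{i+l-1}\xi_n\Big\|,\qquad\delta:=\sum_{j=0}^J\Big(2^{-j}\sum_{i=0}^{N-1}\sigma(i,2^j)^2\Big)^{1/2}.$$
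Normalize so that $x^*=0$ and $F(0)=0$.

**Lemma 6** With $d_n:=y_n-z_n$ and an absolute constant $C$,
$$\max_{t\le N}\|d_t\|^2\le\|d_0\|^2+C(\|d_0\|+\|z_0\|+\delta)\delta.$$

**Proof** Extend any sequence $u$ on the block by $u_n=0$ for $n<0$, and define the seminorm $[u]$ by
$$[u]^2:=\max_{0\le j\le J}2^{-j}\sum_{i=0}^{N-1}\|u_i-u_{i-2^j}\|^2.$$
Let $\ell(i)$ be the largest power of 2 dividing $i$. Deleting the nonzero binary digits of $n-s$ one at a time, lowest first, writes $u_n-u_s$ as the sum of $u_i-u_{i-\ell(i-s)}$ over those $i>s$ with $i\le n<i+\ell(i-s)$. Hence, for integers $s<t\le N$,
$$\Big|\sum_{n=s\vee0}^{t-1}\langle u_n-u_s,\xi_n\rangle\Big|\le\sum_{i=(s+1)\vee0}^{t-1}\|u_i-u_{i-\ell(i-s)}\|\,\sigma(i,\ell(i-s)).$$
We use this in two ways. First, average over $-2^J\le s<0$. Second, for $k\le2^J$ a power of 2, take $t=s+k$, sum over $0\le s<N-k$, and divide by $k$. In both cases, for each $i$, the value $\ell(i-s)=2^j$ receives weight at most $2^{-j}$, and only $j\le J$ occurs. By Cauchy–Schwarz,

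$$\Big|\sum_{n=0}^{t-1}\langle u_n,\xi_n\rangle\Big|\le[u]\delta,\qquad\frac1k\sum_{0\le s<N-k}\Big|\sum_{n=s}^{s+k-1}\langle u_n-u_s,\xi_n\rangle\Big|\le[u]\delta.\tag{12}$$

Now $y_{n+1}=J_n^0(y_n+\xi_n)$ is a proximal step. So for $p\in K$,
$$\|y_{n+1}-p\|^2\le\|y_n-p+\xi_n\|^2+2a(n)\big(F(p)-F(y_{n+1})\big).$$
Take $p=0$. By (12) and $\sum\|\xi_n\|^2\le\delta^2$,
$$\|y_t\|^2+2\sum_{n<t}a(n)F(y_{n+1})\le W:=\|y_0\|^2+2[y]\delta+\delta^2.$$
Next take $p=y_s$ with $1\le s<N-k$. Since $F\ge0$ on $K$,
$$\|y_{s+k}-y_s\|^2\le2ka(s-1)F(y_s)+\sum_{n=s}^{s+k-1}\big(2\langle y_n-y_s,\xi_n\rangle+\|\xi_n\|^2\big).$$
Summed over $s$ and divided by $k$, this is at most $2W$. The remaining terms of $[y]^2$ at lag $k$, those with $i\le k$, contribute at most $5W$. Thus $[y]^2\le7W$, whence $[y]\le C(\|y_0\|+\delta)$. The case $\xi=0$ gives $[z]\le C\|z_0\|$.

Finally, (8) and (12) give $\|d_t\|^2\le\|d_0\|^2+2([y]+[z])\delta+\delta^2$. □

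**Proof of Theorem 3:** It suffices to prove (9). Let $\delta_l$ be the value of $\delta$ for the block $[2^lm,2^{l+1}m)$. Summation by parts and the maximal form of (11) give $E[\delta_l]\le Ca(2^lm)(2^lm)^\nu$. So $\Sigma:=\sum_l\delta_l$ satisfies
$$E[\Sigma]\le C\sum_{n\ge m/2}a(n)n^{\nu-1}\to0.$$
By Lemma 6, the maximum $A$ of $\|d_n\|$ over the first finitely many blocks obeys $A^2\le C(A+\|z\|+\Sigma)\Sigma$. Hence $\sup_n\|d_n\|\le C(\Sigma+\sqrt{\|z\|\Sigma})$, which gives (9). □

## 6 Schemes with only a Liapunov function

We now drop monotonicity and consider

$$x_{n+1}=x_n+a(n)[h(x_n)+e_{n+1}+w_{n+1}],\qquad a(n)=(n+1)^{-\kappa},\quad\tfrac12<\kappa\le1,\tag{13}$$

with $h$ Lipschitz, under (2) and (11).

**Theorem 4** (i) Let $\kappa>1/(2-\nu)$. Suppose $V\ge0$ has a Lipschitz gradient, $1+V(x)\ge c\|x\|^2$ and $\langle\nabla V,h\rangle\le0$. Then $\sup\|x_n\|<\infty$ a.s. If the last inequality is strict for $x\ne x^*$, then $x_n\to x^*$ a.s.

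(ii) Let $\kappa\le1/(2-\nu)$. There are a linear monotone drift on $\mathbb R^2$ and a noise satisfying (11) for which, with $w_n=0$, $\|x_n\|\to\infty$.

(iii) Let $\kappa<1/(2-\nu)$ and $\epsilon>0$. There are a Lipschitz $h$ on $\mathbb R^4$ with $\langle x,h(x)\rangle<0$ for $x\ne0$, a rank one matrix $R$ and a point $x_0$ such that, with $e_n=RB_n$ and $w_n=0$,
$$P(\|x_n\|\to\infty)\ge1-\epsilon.$$

Since $\nu<1/(2-\nu)$, part (iii) includes cases where the total noise $\sum a(n)B_{n+1}$ converges. The o.d.e. there is globally asymptotically stable, so the stability hypothesis of [1] cannot be dropped even when $V(x)=\|x\|^2$.

**Proof of (i):** We filter the noise as in [6]. Let $U_0=0$ and $U_{n+1}=(1-a(n))U_n+a(n)e_{n+1}$. Then $U_n=\sum_{i<n}b_ie_{i+1}$, where the weights sum to one and $b_{n-1}=a(n-1)$. They are non-decreasing in $i$ because $1/a(i+1)-1/a(i)\le1$. With $b_{-1}=0$, summation by parts and Hölder's inequality give
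$$E\|U_n\|\le C\sum_{i<n}(b_i-b_{i-1})(n-i)^\nu\le Ca(n-1)^{1-\nu}.$$
So $\sum a(n)\|U_n\|<\infty$ a.s. Since $\kappa>\nu$, the maximal form of (11) on dyadic blocks shows that $\sum a(n)e_{n+1}$ converges a.s. Hence $U_n$ converges, necessarily to zero.

Put $X_n:=x_n-U_n$. Then $X_{n+1}=X_n+a(n)[h(X_n)+O(\|U_n\|)+w_{n+1}]$, and so
$$\begin{aligned}V(X_{n+1})\le{}&V(X_n)+a(n)\langle\nabla V,h\rangle(X_n)\\&+(1+\|x_n\|)\langle\nabla V(X_n),\tilde w_{n+1}\rangle+(1+\|x_n\|+\|X_n\|)^2q_n\end{aligned}$$
with $q_n\ge0$ and $\sum q_n<\infty$ a.s. The argument following (10), applied to $\log(1+V)$, shows that $X_n$ is bounded. The last two terms then form convergent series. Therefore $V(X_n)$ converges and $\sum a(n)|\langle\nabla V,h\rangle(X_n)|<\infty$. In the strict case a subsequence tends to $x^*$, which is the unique minimizer of $V$. Hence $X_n\to x^*$. □

**Proof of (ii):** On $\mathbb C$ let $h(x)=\mathrm ix$ and $p_n:=\prod_{k<n}(1+\mathrm ia(k))$, so that $1\le|p_n|\le C$. Take
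$$e_{n+1}:=a(n)^{1-\nu}p_n=-\mathrm i\,a(n)^{-\nu}(p_{n+1}-p_n).$$
The sum in (11) is at most $Cka(m)^{1-\nu}$ and, by summation by parts, at most $Ca(m+k)^{-\nu}$. The first bound gives (11) if $k\le1/a(m)$, and the second gives it otherwise. Finally,
$$\frac{x_N}{p_N}=x_0+\sum_{n<N}\frac{a(n)^{2-\nu}}{1+\mathrm ia(n)},$$
and the real part tends to infinity. □

For (iii) we build a drift that repeatedly amplifies the recent noise in one coordinate. Because of long memory, that coordinate is then correlated with the noise still to come, and $\|x\|^2$ gains on average. Two further coordinates serve as a clock, and the fourth stores the gain.

Choose $0<s<\kappa(1-\nu)$ with $q:=1-\kappa(2-\nu)-s>0$. Put
$$g:=\kappa(1-\nu)-s,\qquad\Psi(\theta):=\sin\theta-\frac\theta2,\qquad\Psi_*:=\sqrt3-\frac\pi3,\qquad\gamma:=\frac g{(1-\kappa)\Psi_*}.$$
The clock is driven by the Lipschitz field on $\mathbb C$ given by $f(0)=0$ and
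$$f(\zeta):=\zeta\big(\mathrm i\omega^2/\gamma-\omega e^{-1/\omega}\big),\qquad\omega:=\min(|\zeta|,\tfrac12).$$
Let $\zeta_{n+1}=\zeta_n+a(n)f(\zeta_n)$. Since $|\zeta_{n+1}|^2\le|\zeta_n|^2(1+a(n)^2/\gamma^2)$, we can fix $\zeta_0\ne0$ so that $\omega_n:=|\zeta_n|\in(0,\frac12]$ for all $n$. Let $\lambda(\zeta)$ be $\operatorname{Re}\zeta-|\zeta|/2$ truncated to $[-1,1]$. For scalar fractional noise $B_n$, define
$$u_0=0,\qquad u_{n+1}=(1+a(n)\lambda(\zeta_n))u_n+a(n)B_{n+1},\qquad Q_N:=\sum_{n<N}a(n)u_nB_{n+1}.$$

**Lemma 7** Almost surely $u_n\to0$, and $Q_N\ge N^{q/2}$ for all large $N$.

**Proof** *The clock.* Put $\Lambda_n:=e^{1/\omega_n}$. The recursion gives $1/\omega_{n+1}=1/\omega_n+a(n)/\Lambda_n+O(a(n)^2)$, so
$$\Lambda_{n+1}=\Lambda_n(1+O(a(n)^2))+a(n).$$
Thus $\Lambda_n=\Theta(n^{1-\kappa})$ and $1/\omega_n=(1-\kappa)\log n+O(1)$. The argument $\theta_n$ of $\zeta_n$ satisfies
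$$\theta_{n+1}-\theta_n=\gamma^{-1}a(n)\omega_n^2(1+O(a(n)))=\Theta(1/L_n),\qquad L_n:=n^\kappa\log^2n.$$

*The gain.* We have $\lambda(\zeta_n)=\omega_n\Psi'(\theta_n)\ge-\frac34$, and
$$\log(1+a(n)\lambda(\zeta_n))=\frac\gamma{\omega_n}\big(\Psi(\theta_{n+1})-\Psi(\theta_n)\big)+O(a(n)^2).$$
Let $G_n:=\prod_{i<n}(1+a(i)\lambda(\zeta_i))$. For $n/2\le i\le n$ it follows that

$$\log\frac{G_n}{G_i}=\frac{g\log n}{\Psi_*}\big(\Psi(\theta_n)-\Psi(\theta_i)\big)+O(1+\theta_n-\theta_i).\tag{14}$$

The function $\Psi$ rises by $\Psi_*$ on each interval $[-\frac\pi3,\frac\pi3]+2\pi k$ and falls by $\Psi_*+\pi$ between them. For $\theta'\le\theta$ we have
$$\Psi(\theta)-\Psi(\theta')\le\min\big(\Psi_*,\,2-(\theta-\theta')/2\big).$$
Use the first bound if $\theta_n-\theta_i\le8$ and the second otherwise. For large $n$, (14) gives
$$G_n/G_i\le Cn^ge^{-c(n-i)/L_n},\qquad n/2\le i\le n.$$
In particular $G_n/G_{\lceil n/2\rceil}\le e^{-n^c}$ for large $n$. Iterating this shows that $\max_{i\le n/2}G_n/G_i$ decays faster than any power of $n$.

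*The size of $u_n$.* We have
$$u_n=\sum_{i=1}^na(i-1)\frac{G_n}{G_i}B_i,\qquad\varrho(k)=E[B_1B_{1+k}]=\Theta((1+k)^{2\nu-2}).$$
As $\varrho>0$, a sum of $L$ consecutive $B_i$ with weights in $[0,b]$ has $L^2$ norm at most $CbL^\nu$. Splitting into blocks of length $\lceil L_n\rceil$,
$$\|u_n\|_2\le Cn^{g-\kappa}L_n^\nu=n^{-s+o(1)}.$$
Since $u_n$ is Gaussian, $u_n\to0$ a.s.

*The mean of $Q_N$.* All terms in the expansion of $E[Q_N]$ are nonnegative. Fix $\eta>0$ and a small $\eta'>0$. For large $N$, at least $cN$ indices $n\in[N/2,N)$ have $\theta_n$ within $\eta'$ of some $\frac\pi3+2\pi k$. For each of them, at least $cL_n$ indices $i\in[n-CL_n,n]$ have $\theta_i$ within $\eta'$ of $-\frac\pi3+2\pi k$. If $\eta'$ is small enough, (14) gives $G_n/G_i\ge n^{g-\eta}$ for these pairs. Therefore
$$E[Q_N]\ge cN\cdot N^{-2\kappa}\cdot N^{g-\eta}L_N^{2\nu-1}\ge cN^{q-\eta}.$$

*The fluctuation of $Q_N$.* In the Gaussian Hilbert space, $Q_N-E[Q_N]$ is the element of the second chaos with kernel $\sum_{n<N}a(n)u_n\otimes B_{n+1}$. Symmetrization does not increase the norm of a kernel, so
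$$\begin{aligned}\operatorname{Var}(Q_N)&\le2\sum_{n,k<N}a(n)a(k)E[u_nu_k]\varrho(|n-k|)\\&\le2\Big\|\sum_{n<N}a(n)\|u_n\|_2B_{n+1}\Big\|_2^2.\end{aligned}$$
Splitting into dyadic blocks bounds the standard deviation by $N^{\max(\nu-\kappa-s,0)+o(1)}$. Now $q>0$ and $q-(\nu-\kappa-s)=(1-\kappa)(1-\nu)>0$. So the ratio of standard deviation to mean is $O(N^{-c})$. All $L^p$ norms, $2\le p<\infty$, are equivalent on the second chaos ([9], Theorem 5.10). By the Borel–Cantelli lemma, $Q_N/E[Q_N]\to1$ a.s. □

**Proof of (iii):** By Lemma 7 there is $A$ such that, with probability at least $1-\epsilon$,

$$|u_n|\le A\quad\text{and}\quad Q_n\ge n^{q/2}-A\quad\text{for all }n.\tag{15}$$

Let $\tau$ be Lipschitz with compact support and $\tau(u)=u$ on $[-A,A]$. Let $\phi:\mathbb R\to[0,1]$ be Lipschitz, with $\phi(v)=0$ for $v\le\frac12$ and $\phi(v)=1$ for $v\ge1$. For $x=(\zeta,u,v)\in\mathbb C\times\mathbb R^2$ define $h:=(f,h_u,h_v)$ by
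$$h_u:=\lambda(\zeta)\tau(u)\phi(v)-(1-\phi(v))\frac u{1+u^2},\qquad h_v:=-\lambda(\zeta)u\tau(u)\frac{\phi(v)}v-ve^{-v^2}.$$
These are sums of products of bounded Lipschitz functions, so $h$ is Lipschitz. For $x\ne0$,
$$\langle x,h(x)\rangle=-|\zeta|^2\omega e^{-1/\omega}-(1-\phi(v))\frac{u^2}{1+u^2}-v^2e^{-v^2}<0.$$
Let $R$ project onto the $u$-axis. Put $b:=1+\sup|h_v|$ and $C_1:=\sum_n\exp(-n^{q/2}/2)$. Start at $(\zeta_0,0,v_0)$, where $v_0>0$ and $v_0^2=b^2+A^2+2A+2C_1$.

We show by induction that, on the event (15), $x_n=(\zeta_n,u_n,v_n)$ with $v_n\ge(b^2+n^{q/2})^{1/2}$. Suppose this holds for $n<N$. Then $\phi(v_n)=1$ and $\tau(u_n)=u_n$ for these $n$, so the $u$-coordinate of $x_N$ is $u_N$. Also $v_N>0$ by the choice of $b$. Expanding squares and dropping the squared increments,
$$u_N^2+v_N^2\ge v_0^2+2Q_N-2\sum_{n<N}a(n)v_n^2e^{-v_n^2}.$$
The last sum is at most $C_1$, because $v^2e^{-v^2}\le e^{-v^2/2}$. Hence $v_N^2\ge b^2+2N^{q/2}$. This completes the induction, and $v_n\to\infty$ on (15). □

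## 7 Miscellaneous remarks

1. *Long memory and infinite variance in one sequence:* Let $e_n=\sum_{k\ge0}c_k\varepsilon_{n-k}$, with i.i.d. scalar symmetric $\alpha$-stable $\varepsilon_j$, $1<\alpha\le2$, $c_k\ge0$ and $\sum c_k^\alpha<\infty$. Put $c_k=0$ for $k<0$ and $A_j:=\sum_na(n)c_{n+1-j}$. Then $Z_j=A_j|\varepsilon_j-\varepsilon_j'|$, where $\varepsilon_j'$ is the copy. So (I) holds if $\sum_jA_j^\alpha<\infty$. Conversely, $\sum_{n<N}a(n)e_{n+1}$ is symmetric stable, with scale increasing to a multiple of $(\sum_jA_j^\alpha)^{1/\alpha}$. The condition is therefore necessary when $H=0$, for every such kernel and without monotonicity of the stepsizes.

2. *Traffic made of sessions:* In each slot $j\in\mathbb Z$ let a Poisson number of sessions begin, with i.i.d. lengths whose tail is $\Theta(k^{-\beta})$, $1<\beta<2$; compare [11]. Let $e_n$ be the centered number of active sessions, and $a(n)=(n+1)^{-\kappa}$. Take the sessions of slot $j$ as $\varepsilon_j$. For $j\ge1$, $Z_j/a(j-1)$ is at most the total length of these sessions and their copies, so $E[\psi(Z_j)]\le Ca(j-1)^\beta$. Also $\sum_{j\le0}E[Z_j]\le C\sum_na(n)(n+1)^{1-\beta}$. Thus (I) holds for $\kappa>1/\beta$.

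   If $\kappa\le1/\beta$, the centered compound Poisson variable $\sum_{N\le n<2N}a(n)e_{n+1}$ has Lévy mass at least $cN^{1-\kappa\beta}$ on $[1,\infty)$. It does not tend to zero in probability, so (5) fails for $H=0$. The threshold $1/\beta$ is below the Hurst parameter $(3-\beta)/2$ of this traffic. Hence the Hurst parameter alone does not determine the admissible stepsizes.

3. *Multiplicative noise:* For least mean squares, $H(x)+e_n(x)=\varphi_n(Y_n-\langle\varphi_n,x\rangle)$ is a monotone drift for every sample. If $(\varphi_n,Y_n)$ is a fixed linear image of $B_n$, then $\|e_n-e_n^j\|_*$ has $L^2$ norm at most $C\vartheta(n-j)$. For $\nu\ge\frac12$, the computation in section 4 verifies (I) whenever $\sum a(n)^2(n+1)^{2\nu-1}<\infty$.

4. *What is not covered:* The model of [1] also has an error term that merely tends to zero. It has to be omitted here, as $H=0$ shows. Adapted random matrices $R(n)$ are outside Theorem 2. At the critical exponent itself, stability fails in five entries of the table. The sixth, fractional noise with only a Liapunov function and $\kappa=1/(2-\nu)$, is left open.

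## Appendix: Monotone operators

See [4] and [15], Chapter 12, for background. A monotone operator $\mathcal A$ defined on all of $\mathbb R^d$ is maximal if and only if it is upper semicontinuous with compact convex values. So $-(H+e)$ is maximal whenever it is monotone and $e$ is continuous. The sum of such an operator and $N_K$ is maximal monotone with domain $K$.

For a maximal monotone $\mathcal A$ on $\mathbb R^d$ we use the following facts.

- For $a>0$, $(I+a\mathcal A)^{-1}$ is everywhere defined, single valued and nonexpansive.
- From each point of the domain, $\dot x\in-\mathcal A(x)$ has a unique Lipschitz solution. For a.e. $t$, $-\dot x(t)$ is the element of least norm in $\mathcal A(x(t))$. The distance between two solutions is non-increasing.
- If $\mathcal A$ has a zero, the time averages of each solution converge to a zero [2]. The solutions themselves converge if, in addition, $\mathcal A$ is the subdifferential of a closed convex function, or $\mathcal A=I-T$ with $T$ nonexpansive [5].
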